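# FedSSC: Server-Side Optimization and a Square-Root Round Lower Bound for Federated Protocols with Polynomial-Size Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

This work bounds the number of rounds that second-order information can save in convex federated learning. Each of $N\ge2$ clients holds a loss on $n$ known coordinates with condition number $\kappa$. Let $M=Nn$, and let $n$ exceed an explicit subpolynomial threshold. We prove that every randomized protocol with $\mathrm{poly}(M)$-bit client messages needs $\sqrt{\min\{\kappa,M\}}/M^{o(1)}$ rounds to reach accuracy $1/M$. No restriction is placed on what the clients or the server compute, and classical methods match the bound up to $M^{o(1)}$. We also give FedSSC, a deterministic server-side method for Lipschitz convex losses on a cube, whose clients return only a value and a subgradient. With $P$ clients per round it needs $\tilde O(n^2(\sqrt N+N/P))$ rounds, with no dependence on $\kappa$. For $n=N^{o(1)}$ above the threshold and inverse-polynomial accuracy, this is optimal up to $N^{o(1)}$ among all protocols with polynomial-size messages. Server computation is not counted.

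## 1 Introduction

Federated learning (FL) trains a model on data that stay with the clients, and its main cost is often the number of communication rounds (McMahan et al. 2017). For losses with condition number $\kappa$, accelerated first-order methods need about $\sqrt\kappa$ rounds. This is slow on ill-conditioned problems.

Second-order methods try to remove this dependence. DANE, DiSCO and FedNL ask the clients to solve subproblems or to supply Hessian information. FedSSO (Ma et al. 2022) instead leaves the clients with first-order work and builds all curvature information at the server. This design raises two questions. How many rounds can richer messages save? How much of that saving remains when the server does all the additional work?

A convergence analysis alone cannot answer either question. One needs a lower bound that allows clients to send Hessians, sketches, local solutions or any other summary of their losses. In this paper we prove such a bound. We then show that, when each client uses a small part of the model, a server that receives only values and subgradients comes within a subpolynomial factor of it.

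Our contributions are the following. Here each of $N$ clients uses $n$ known coordinates, and $M=Nn$.

- We prove that any protocol with $\mathrm{poly}(M)$-bit messages needs $\sqrt{\min\{\kappa,M\}}/M^{o(1)}$ rounds to reach accuracy $1/M$, provided $n$ exceeds a subpolynomial threshold. In particular, two clients sharing a $d$-dimensional model need $\sqrt{\min\{\kappa,d\}}/d^{o(1)}$ rounds.
- It follows that in this regime the better of accelerated gradient descent and the interior-point method is round-optimal up to $M^{o(1)}$. Thus the square-root iteration count of interior-point methods is an information-theoretic limit in this model.
- We propose FedSSC (Federated Server-Side Cuts) for Lipschitz convex losses on a cube. It takes $\tilde O(n^2(\sqrt N+N/P))$ rounds with $P$ clients per round. For $n=N^{o(1)}$ in the regime above, no client-side computation improves on it by more than $N^{o(1)}$, and the speedup in $P$ ends at about $\sqrt N$.

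## 2 Related Work

### 2.1 First-order federated optimization methods

FedAvg (McMahan et al. 2017) saves rounds through local steps, and SCAFFOLD (Karimireddy et al. 2020) corrects the resulting drift. Clients that use only part of the model appear in federated submodel learning (Niu et al. 2020). For such decomposable problems, Dong et al. (2022) combine inner and outer approximations of each loss and obtain $\tilde O(Nn)$ subgradient queries in total. Ghadiri et al. (2024) adapt this method to reduce the total number of bits. These are bounds on total cost, whereas we count parallel rounds.

### 2.2 Second-order federated optimization methods

DANE (Shamir, Srebro, and Zhang 2014), DiSCO (Zhang and Xiao 2015) and FedNL (Safaryan et al. 2022) use curvature at the clients. FedSSO (Ma et al. 2022) applies BFGS at the server. Keeping a separate curvature model for each low-dimensional component goes back to Griewank and Toint (1982).

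Interior-point methods take $\tilde O(\sqrt{Nn})$ rounds if every client evaluates a self-concordant barrier for its epigraph (Nesterov and Nemirovskii 1994). Their robust variants refresh only about $\sqrt N$ small blocks per step on average (Lee, Song, and Zhang 2019). The dependence on $N$ in our upper bound is therefore familiar. FedSSC obtains it deterministically from one subgradient per contact, with no access to a barrier.

### 2.3 Lower bounds

Arjevani and Shamir (2015) prove a $\sqrt\kappa$ round bound under a span condition on the algorithm. Their bound without that condition concerns a single round. Nemirovski (1994), Diakonikolas and Guzmán (2019) and Bubeck et al. (2019) study parallel oracle queries, and the last work obtains $\tilde\Omega(\sqrt d)$ rounds. The hard functions in these papers have short descriptions, so a client could simply transmit its function.

Tsitsiklis and Luo (1987), Vempala, Wang, and Woodruff (2020) and Ghadiri et al. (2024) bound the total number of bits. Assadi, Karpov, and Zhang (2019) give trade-offs between rounds and bits for low-dimensional linear programs. Todd and Ye (1996) bound the iterations of a specific family of interior-point methods.

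In summary, the polynomial round bounds known to us restrict either the algorithm or its access to the losses. Ours restricts only the length of the messages. It borrows nearly orthogonal hidden directions from Nemirovski (1994) and pointer chasing from Nisan and Wigderson (1993). The new ingredient is a recursive routing scheme that encodes $T$ dependent steps in only $T^{2+o(1)}$ coordinates.

## 3 Preliminaries

### 3.1 Problem Statement

We consider
$$\min_{x\in[-1,1]^d} f(x)=\sum_{i=1}^N f_i(x_{S_i}),\qquad |S_i|=n. \tag{1}$$
The supports $S_i$ are public and cover all coordinates, so $d\le M=Nn$. The loss $f_i:\mathbb R^n\to\mathbb R$ is known only to client $i$. The usual FL problem is the case $n=d$. An $\epsilon$-solution is a feasible $x$ with $f(x)\le f^*+\epsilon$. Norms are Euclidean unless marked, and $\tilde O$ hides logarithmic factors.

**Definition 3.1 [Protocol].** In each round, the server sends arbitrary messages to at most $P$ clients, and each of them replies with at most $B$ bits. We take $P=N$ unless stated otherwise. All parties may keep state, share randomness and compute without limit. The server starts with public information only, and outputs a point after a fixed number of rounds.

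**Assumption 1 [Convex and Bounded].** Each $f_i$ is convex. On $[-1,1]^n$ we have $|f_i|\le G$, and all subgradients have $\ell_1$ norm at most $G$.

**Assumption 2 [Condition Number].** Each $f_i$ is $1$-smooth and $(1/\kappa)$-strongly convex on $\mathbb R^n$.

### 3.2 Centroid Cuts

Let a convex body in $\mathbb R^m$ have centroid $0$ and covariance $\Sigma$, and put
$$E=\{u:\ u^{\mathrm T}\Sigma^{-1}u\le 1/100\}. \tag{2}$$
We use two known facts.

- **(F1)** The body contains $E$ and is contained in $10(m+1)E$ (Kannan, Lovász, and Simonovits 1995).
- **(F2)** A closed halfspace that meets $E$ contains at least a fraction $1/e-1/10>1/4$ of the volume of the body (Bertsimas and Vempala 2004).

## 4 Methodology

This section describes FedSSC under Assumption 1. We rescale so that $G=1$, take $\epsilon\le1$, and set
$$m=2n+2,\qquad \xi=\frac{\epsilon}{4N},\qquad \Lambda=\frac{240N}{\xi},\qquad \delta=\frac1{4\ln\Lambda}.$$

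### 4.1 Inspiration

Past answers give the server an upper and a lower model of every loss. If the two model problems have different optimal values, some client can supply an informative cut. This alone gives about $N$ rounds, because only one client may be informative at a time.

Suppose that client $i$ has unresolved error $W_i$. We will arrange that informative clients carry a $1/\mathrm{poly}(n)$ share of $\sum_iW_i$. Since $\sum_i\sqrt{W_i}\le\sqrt{N\sum_iW_i}$, they then carry a $1/(\mathrm{poly}(n)\sqrt N)$ share of $\sum_i\sqrt{W_i}$. The server therefore uses a sum of square roots as its potential.

### 4.2 Approximation of Client Losses

A query at $\hat y\in[-1,1]^n$ returns a number $\phi$ and a vector $s$ with
$$f_i(\hat y)\le\phi,\qquad f_i(y)\ge\phi-\xi+\langle s,y-\hat y\rangle\quad\text{for all }y\in[-1,1]^n. \tag{3}$$
A rounded value and subgradient suffice.

For each client the server keeps a polytope $\mathcal K_i\subset\mathbb R^m$ of points $(y,t,w,r)$. Here $(y,t)$ is a candidate point of the epigraph, and $\langle w,\cdot\rangle-r$ is a candidate affine minorant. Initially $\mathcal K_i$ equals
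$$\mathcal K^0=\{\|y\|_\infty\le1,\ |t|\le3,\ \|w\|_1\le1,\ |r|\le3\}.$$
Each answer adds two cuts,
$$t\ge\phi-\xi+\langle s,y-\hat y\rangle,\qquad \langle w,\hat y\rangle-r\le\phi. \tag{4}$$
Thus $\mathcal K_i$ is the product of a $(y,t)$-polytope and a $(w,r)$-polytope. The upper model $\bar f_i(y)$ is the maximum of $\langle w,y\rangle-r$ over the second factor.

Call $z=(z_1,\dots,z_N)\in\prod_i\mathcal K_i$ *consistent* if some $x\in[-1,1]^d$ has $y_i=x_{S_i}$ for all $i$. Define the concave gap function $\Delta$ and the quadratic $Q$ by
$$\Delta(z)=\min_{x\in[-1,1]^d}\sum_i\big(\langle w_i,x_{S_i}\rangle-r_i-t_i\big),\qquad Q(y,t,w,r)=t+r-\langle w,y\rangle+\xi.$$
Let $\mathcal Z$ be the compact convex set of consistent $z$ with $\Delta(z)\ge\epsilon/2$. Evaluating the minimum at the point that witnesses consistency gives
$$\sum_iQ(z_i)\le-N\xi\qquad\text{for all }z\in\mathcal Z. \tag{5}$$

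### 4.3 Optimization Using Server-Side Geometry

For an affine function $\ell$ that is positive on $\mathcal K_i$, put
$$J_i(\ell)=\frac1{\operatorname{vol}\mathcal K^0}\int_{\mathcal K_i}\ell^{-(m+1)},\qquad V_i(z_i)=\inf_\ell\ \ell(z_i)\,J_i(\ell)^{1/(m+1)}.$$
The function $V_i$ measures how deep a point lies in $\mathcal K_i$. It is built from the classical characteristic function of a cone (Güler 1996).

Write $Q^-=\max\{-Q,0\}$. Let $h_i$ be $\sqrt\xi$ plus the infimum of all affine functions that dominate $\sqrt{Q^-}$ on $\mathcal K_i$. The potential is
$$\Phi(z)=\sum_ih_i(z_i)^{1-2\delta}\,V_i(z_i)^{\delta}.$$

At an interior point $z_i$, the infimum defining $V_i$ is attained by a unique $\ell_i$ with $\ell_i(z_i)=1$ (Lemma 2.2). As in Karmarkar (1984), we apply a projective map,
$$\Psi_i(z')=\frac{z'-z_i}{\ell_i(z')}.$$
It sends $\mathcal K_i$ to a body with centroid $0$. Let $E_i$ be the ellipsoid (2) of that body. This ellipsoid plays the role that the BFGS matrix plays in FedSSO.

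We call client $i$ *unresolved* if $\Psi_i^{-1}(E_i)$ contains a point with $Q\le0$.

> **Algorithm 1: FedSSC**
>
> **Input:** supports $S_i$, accuracy $\epsilon$, cohort size $P$.
>
> 1. Set $\mathcal K_i=\mathcal K^0$ for all $i$.
> 2. While some consistent $z$ has $\Delta(z)>\epsilon$:
>    1. Compute a maximizer $z$ of $\Phi$ on $\mathcal Z$.
>    2. Select the $P$ unresolved clients with the largest $h_i(z_i)$, or all of them if there are fewer.
>    3. For each selected client, choose $\hat z_i\in\Psi_i^{-1}(E_i)$ with $Q(\hat z_i)\le0$, and send its first block $\hat y_i$.
>    4. Receive the answers (3) in parallel and add the cuts (4).
> 3. Return a minimizer of $\sum_i\bar f_i(x_{S_i})$ on $[-1,1]^d$.

Unlike FedSSO, this method sends different query points to different clients.

## 5 Theoretical Analysis

We begin with the lower bound. All proofs are in the Appendices.

**Theorem 1.1 [Round Lower Bound].** There is an absolute constant $C$ with the following property. Let $N\ge2$, $M=Nn\ge16$, $B\ge1$ and $\kappa\ge1$. Put
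$$\bar\kappa=\min\{\kappa,M\},\qquad \Gamma=\exp\Big(C\sqrt{\ln M\cdot\ln\ln(BM)}\Big),$$
and suppose that $n\ge\Gamma$. Consider a protocol with $B$-bit client messages. If it returns a $(1/\bar\kappa)$-solution with probability at least $2/3$ on every instance satisfying Assumption 1 with $G=2n$ and Assumption 2, then it uses at least
$$\big\lfloor\sqrt{\bar\kappa}/\Gamma\big\rfloor$$
rounds. The same holds when $f$ is minimized over $\mathbb R^d$.

**Remark 1.** We have $\Gamma=M^{o(1)}$ for every polynomial $B$, and even for $B=\exp(M^{o(1)})$. The hard losses depend on $B$, as they must, because their descriptions have to be too long to transmit. They can also be taken infinitely differentiable with $M$-Lipschitz Hessians (Appendix B.5).

**Corollary 1.1 [Shared Model].** Let two clients hold $1$-smooth, $(1/\kappa)$-strongly convex losses on $\mathbb R^d$. Any protocol with $\mathrm{poly}(d)$-bit client messages that finds a $(1/(2d))$-solution with probability at least $2/3$ needs $\lfloor\sqrt{\min\{\kappa,d\}}/d^{o(1)}\rfloor$ rounds.

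Next we analyze FedSSC. Neither smoothness nor strong convexity is needed.

**Theorem 2.1 [Global Convergence].** Let Assumption 1 hold, with $0<\epsilon\le G$ and $1\le P\le N$. FedSSC returns an $\epsilon$-solution after
$$O\Big(n^2\Big(\sqrt N+\frac NP\Big)\log^2\frac{2NG}{\epsilon}\Big)$$
rounds. A contacted client evaluates one value and one subgradient. Each message has $O(n\log(2nNG/\epsilon))$ bits.

Together with classical methods, these results determine the round complexity up to subpolynomial factors.

**Theorem 3.1 [Optimal Number of Rounds].** Fix $k\ge3$ and $k'\ge1$. Let $B=M^k$, $\epsilon=M^{-k'}$, $G=2n$, $N\ge2$ and $n\ge\Gamma$. Require success probability $2/3$, and let $M\to\infty$.

(a) Under Assumptions 1 and 2, with $P=N$, the optimal number of rounds is
$$\sqrt{\min\{\kappa,Nn\}}\;M^{\pm o(1)}.$$

(b) Under Assumption 1, with $n=N^{o(1)}$ and any $P$, the optimal number of rounds is
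$$\big(\sqrt N+N/P\big)\,N^{\pm o(1)},$$
and FedSSC attains it.

**Remark 2.** In the regime of part (a), richer messages give a polynomial saving over accelerated gradient descent exactly when $\kappa$ is polynomially larger than $Nn$. In the regime of part (b), moving all curvature estimation to the server costs only a subpolynomial factor in rounds.

## 6 Communication Evaluation

Table 1 compares worst-case guarantees under full participation, with logarithmic factors omitted. The comparison is theoretical, and we report no experiments.

**Table 1: Client work, message size and rounds.**

| Method | Client computation | Client message | Rounds |
|---|---|---|---|
| Accelerated gradient | one gradient | $n$ numbers | $\sqrt\kappa$ |
| Centroid cuts on $f$ | one value and subgradient | $n+1$ numbers | $d$ |
| Interior point | barrier derivatives | $O(n^2)$ numbers | $\sqrt{Nn}$ |
| FedSSC | one value and subgradient | $n+1$ numbers | $n^2\sqrt N$ |
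| Any protocol, $n\ge\Gamma$ | unrestricted | $\mathrm{poly}(M)$ bits | at least $\sqrt{\min\{\kappa,Nn\}}/M^{o(1)}$ |

## 7 Conclusion

We proved a square-root lower bound on rounds for convex federated protocols with polynomial-size messages. It is tight up to subpolynomial factors once the local dimension exceeds a subpolynomial threshold. For subpolynomial local dimension in that range, FedSSC meets it using only values and subgradients.

Three gaps remain. We do not give a polynomial-time implementation of the FedSSC server. Its dependence on $n$ is $n^2$, against $\sqrt n$ in the lower bound. Finally, Theorem 3.1 takes the worst case over supports, so it does not give a matching bound when many clients all share the same $d$ coordinates.

## References

Arjevani, Y.; and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Assadi, S.; Karpov, N.; and Zhang, Q. 2019. Distributed and streaming linear programming in low dimensions. *PODS*.

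Bertsimas, D.; and Vempala, S. 2004. Solving convex programs by random walks. *Journal of the ACM* 51(4).

Bubeck, S.; Jiang, Q.; Lee, Y. T.; Li, Y.; and Sidford, A. 2019. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.

Devolder, O.; Glineur, F.; and Nesterov, Y. 2013. First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper.

Diakonikolas, J.; and Guzmán, C. 2019. Lower bounds for parallel and randomized convex optimization. *COLT*. arXiv:1811.01903.

Dong, S.; Jiang, H.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

Ghadiri, M.; Lee, Y. T.; Padmanabhan, S.; Swartworth, W.; Woodruff, D.; and Ye, G. 2024. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

Griewank, A.; and Toint, Ph. L. 1982. Partitioned variable metric updates for large structured optimization problems. *Numerische Mathematik* 39.

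Güler, O. 1996. Barrier functions in interior point methods. *Mathematics of Operations Research* 21(4).

Kannan, R.; Lovász, L.; and Simonovits, M. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13.

Karimireddy, S. P.; Kale, S.; Mohri, M.; Reddi, S. J.; Stich, S. U.; and Suresh, A. T. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.

Karmarkar, N. 1984. A new polynomial-time algorithm for linear programming. *Combinatorica* 4.

Lee, Y. T.; Song, Z.; and Zhang, Q. 2019. Solving empirical risk minimization in the current matrix multiplication time. *COLT*.

Lee, Y. T.; and Yue, M.-C. 2021. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research* 46(3).

Ma, X.; Bao, R.; Jiang, J.; Liu, Y.; Jiang, A.; Yan, J.; Liu, X.; and Pan, Z. 2022. FedSSO: A federated server-side second-order optimization algorithm. arXiv:2206.09576.

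McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and Agüera y Arcas, B. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10(4).

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov, Y.; and Nemirovskii, A. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Nisan, N.; and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22(1).

Niu, C.; et al. 2020. Billion-scale federated learning on mobile clients: A submodel design with tunable privacy. *MobiCom*.

Safaryan, M.; Islamov, R.; Qian, X.; and Richtárik, P. 2022. FedNL: Making Newton-type methods applicable to federated learning. *ICML*.

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

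Todd, M. J.; and Ye, Y. 1996. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research* 62.

Tsitsiklis, J. N.; and Luo, Z.-Q. 1987. Communication complexity of convex optimization. *Journal of Complexity* 3(3).

Vempala, S.; Wang, R.; and Woodruff, D. 2020. The communication complexity of optimization. *SODA*.

Zhang, Y.; and Xiao, L. 2015. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*.

# Appendices

## A Notations

| Notation | Definition |
|---|---|
| $N,\ n,\ M$ | number of clients, local dimension, $Nn$ |
| $P,\ B$ | cohort size, bits per client message |
| $\mathcal A,\ A$ | set of keys and its size |
| $\pi_t,\ a_t,\ T$ | private tables, true keys, chain length |
| $q,\ g,\ c$ | field size, tree depth, polynomial degree |
| $\mathcal K_i,\ V_i,\ h_i,\ \Phi$ | polytopes, depth, error bound and potential in FedSSC |

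Other symbols are local to each appendix.

## B Lower Bound Analysis

**Difficulty Analysis:** We encode a chain $a_t=\pi_t(a_{t-1})$ by convex constraints, representing keys by nearly orthogonal vectors. Convexity lets a solution mix in wrong keys, and each link then gains a little slack. A direct chain of length $T$ needs inner products of order $1/T$. This costs about $T^2$ coordinates per link and $T^3$ in total.

We instead use $T$ copies of each link, with a much coarser encoding. Public routing constraints select a copy through a Reed–Solomon code. A wrong key is sent mostly to copies that the true chain does not use, where its slack is useless. Applying this at every scale brings the total cost down to $T^{2+o(1)}$.

### B.1 Parameters

Put $\beta=\ln\ln(BM)\ge1$ and $s=\sqrt{\beta\ln M}$, so that $\Gamma=e^{Cs}$. Since $\Gamma\le n\le M$ and we may take $C\ge1$, we have $\beta\le s$.

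Choose a prime $q\in(e^s,2e^s]$ and set $c=\lceil15\ln(BM)\rceil$. For an absolute constant $C_1$ fixed below, let $g$ be the largest integer with $q^{2g}\le\bar\kappa e^{-C_1s}$. If $g<1$, then $\sqrt{\bar\kappa}<\Gamma$ for $C$ large in terms of $C_1$, and there is nothing to prove. Otherwise set
$$T=q^g,\qquad \gamma=\frac1{12q(5c)^g},\qquad \eta_l=3\gamma(5c)^l\le\frac1{4q}\quad(0\le l\le g).$$

The keys $\mathcal A$ are the polynomials over $\mathbb F_q$ of degree at most $c$. There are $A=q^{c+1}\ge(BM)^{10}$ keys, and two distinct keys agree at no more than $c$ points. We identify $\mathbb F_q$ with $\{1,\dots,q\}$.

Let $D_0=\lceil10\gamma^{-2}\ln A\rceil$. There are unit vectors $u_{a,b}\in\mathbb R^{D_0}$, for $a,b\in\mathcal A$, whose pairwise inner products are at most $\gamma$ in absolute value. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of one pair by $2A^{-5}$, and there are at most $A^4/2$ pairs. Define
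$$e(a,b)=(1,\ u_{a,a},\ u_{a,b})\in\mathbb R^D,\qquad D=2D_0+1.$$

We have $g\le s/(2\beta)$ and $\ln(5c)\le6\beta$. Hence $(5c)^g\le e^{3s}$ and $4^g\le e^s$. It follows that $D=e^{O(s)}$, with a constant that does not depend on $C_1$. Choosing first $C_1$ and then $C$ large enough gives
$$2T^2D\le\frac M{12},\qquad (q^2+1)D\le\frac n2,\qquad \bar\kappa\ge140000\,q\,4^gT^2,\qquad T\ge\frac{\sqrt{\bar\kappa}}{\Gamma}. \tag{6}$$

### B.2 Construction

Fix a public key $a_0$. Given tables $\pi_1,\dots,\pi_T:\mathcal A\to\mathcal A$, put $a_t=\pi_t(a_{t-1})$.

**The tree.** Take a tree of depth $g$ in which each internal node $v$ has $q^2$ children $(v,j,\ell)$, with $j,\ell\in\mathbb F_q$. The root covers the time interval $(0,T]$. The child $(v,j,\ell)$ covers the $j$-th of $q$ equal parts of the interval of $v$. Thus $\ell$ indexes copies of the same subinterval.

Each node has a variable $x_v\in\mathbb R^D$. There are at most $2T^2$ nodes.

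**The sets.** Each node has a closed convex set $\mathcal C_v$.

- A leaf covering $(t-1,t]$ reads $x_v$. Its set is the cone generated by the vectors $e(a,\pi_t(a))$, $a\in\mathcal A$.
- An internal node reads $x_v$ and the variables of its children. Each sequence $(b_0,\dots,b_q)\in\mathcal A^{q+1}$ defines a generator by
$$x_v=e(b_0,b_q),\qquad x_{(v,j,\ell)}=\begin{cases}e(b_{j-1},b_j)&\text{if }\ell=b_0(j),\\0&\text{otherwise.}\end{cases} \tag{7}$$
Except at the root, $\mathcal C_v$ is the cone generated by these vectors.
- At the root, $\mathcal C_v$ is the convex hull of the generators (7) with $b_0=a_0$.

Only the leaves depend on the tables. Write $d_v(x)$ for the distance from the coordinates read by $v$ to $\mathcal C_v$.

**The clients.** Give the leaves with odd $t$ to odd-numbered clients, and all other nodes to even-numbered clients. Each coordinate is read by at most two nodes. By (6), each node reads at most $n/2$ coordinates, and these counts sum to at most $M/6$. Each parity class has at least $N/3$ clients. Greedy packing therefore gives each client at most $n$ coordinates. Pad each support with new coordinates to size exactly $n$, and set
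$$f_i(x_{S_i})=\frac16\sum_{v\text{ held by }i}d_v(x)^2+\frac1{2\bar\kappa}\|x_{S_i}\|^2. \tag{8}$$
The supports do not depend on the tables, and each coordinate lies in at most two of them.

Half the squared distance to a closed convex set is convex and $1$-smooth. So $f_i$ is $(1/\bar\kappa)$-strongly convex and has smoothness at most $2/3+1/\bar\kappa\le1$. This gives Assumption 2.

At the origin only the root has $d_v\ne0$, and there $d_v^2\le3(q+1)\le n$. Hence $f_i(0)\le n/6$ and $\|\nabla f_i(0)\|\le\sqrt n/3$. On the cube, smoothness then gives $0\le f_i\le n$ and $\|\nabla f_i\|_1\le4n/3$. This gives Assumption 1.

**The planted point.** Call the root *active*. If $v$ is active and covers $(t,t']$, call its children $(v,j,a_t(j))$ active. There are $q^k$ active nodes at depth $k$, and at most $2T$ in total.

Set $x_v^\circ=e(a_t,a_{t'})$ for each active node covering $(t,t']$, and set all other coordinates to zero. Then $x^\circ$ lies in the cube and every $d_v(x^\circ)$ vanishes. Therefore
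$$f(x^\circ)\le\|x^\circ\|^2/\bar\kappa\le6T/\bar\kappa. \tag{9}$$

### B.3 Recovering the Last Key

For keys $a,b$ and $0\le\eta\le1/2$, define a linear functional on $\mathbb R^D$ by
$$\lambda^\eta_{a,b}(\alpha,p,p')=\eta\alpha-(1+\eta)\langle u_{a,a},p\rangle+\langle u_{a,b},p'\rangle.$$
Its norm is at most $2$. Near orthogonality gives
$$\lambda^\eta_{a,b}\big(e(a',b')\big)\in\begin{cases}\{0\}&\text{if }a'=a,\ b'=b,\\ [-1-\gamma,\ -1+\gamma]&\text{if }a'=a,\ b'\ne b,\\ [\eta-3\gamma,\ \eta+3\gamma]&\text{if }a'\ne a.\end{cases} \tag{10}$$

Let leaves have height $0$. For an active node $v$ of height $l$ covering $(t,t']$, put $\lambda_v=\lambda^{\eta_l}_{a_t,a_{t'}}$ and
$$L_v(x)=\lambda_v(x_v)-2\sum_{v'\text{ active child of }v}\lambda_{v'}(x_{v'}).$$

**Lemma 1.1 [Certificate].** For every active $v$, the functional $L_v$ is nonnegative on $\mathcal C_v$.

**Proof.** It suffices to check the generators. At a leaf, the generator with the true first key has value $0$. Every other generator has value at least $\eta_0-3\gamma=0$.

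Now let $v$ have height $l\ge1$, and put $\eta=\eta_{l-1}\ge3\gamma$. Let $b_0^*,\dots,b_q^*$ be the true keys at the endpoints of its subintervals. Consider the generator given by $(b_0,\dots,b_q)$. By (10), each child term $\lambda_{v'}(x_{v'})$ is at most $2\eta$.

*Case 1: $b_0\ne b_0^*$.* The active child in position $j$ receives a nonzero vector only if $b_0(j)=b_0^*(j)$. This happens at most $c$ times, so
$$L_v\ge\eta_l-3\gamma-4c\eta=c\eta-3\gamma\ge0.$$

*Case 2: $b_j=b_j^*$ for all $j$.* Every term is zero.

*Case 3: $b_0=b_0^*$, but a later key differs.* At the first differing position, the child term is at most $-1+\gamma$. The parent term is at least $-1-\gamma$. Hence
$$L_v\ge-1-\gamma+2(1-\gamma)-4(q-1)\eta\ge1-4q\eta\ge0.\qquad\square$$

**Lemma 1.2 [Decoding].** There is a rule, independent of the tables, that recovers $a_T$ from any $x\in\mathbb R^d$ with $f(x)\le7T/\bar\kappa$.

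**Proof.** Put $R^2=\sum_vd_v(x)^2$. By (8), $R^2\le42T/\bar\kappa$.

We have $\|L_v\|\le\sqrt{4+16q}\le5\sqrt q$. Lemma 1.1 then gives $L_v(x)\ge-5\sqrt q\,d_v(x)$. Telescoping and the Cauchy–Schwarz inequality yield
$$\lambda_{\rm root}(x_{\rm root})=\sum_{v\text{ active}}2^{\operatorname{depth}(v)}L_v(x)\ge-5\sqrt q\,\Big(\sum_{k=0}^g(4q)^k\Big)^{1/2}R\ge-WR,$$
where $W^2=50\,q\,4^gT$.

The rule projects the coordinates read by the root onto the public set $\mathcal C_{\rm root}$. It writes the projection as a convex combination of generators, in any way, and returns the last key $b_q$ with the largest total weight.

Let $\omega$ be the total weight on generators with $b_q\ne a_T$, and let $\tilde x_{\rm root}$ be the root block of the projection. By (10),
$$-(W+2)R\le\lambda_{\rm root}(\tilde x_{\rm root})\le-(1-\gamma)\,\omega.$$
Thus $\omega\le4WR$. By (6),
$$\omega^2\le33600\,q\,4^gT^2/\bar\kappa<1/4.$$
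So $a_T$ has more than half of the weight. $\square$

### B.4 Pointer Chasing

The next lemma is a version of the standard pointer-chasing bound (Nisan and Wigderson 1993). We include a proof for simultaneous messages. Entropies are in nats.

**Lemma 1.3 [One Key per Round].** Let all table entries be independent and uniform. Alice holds the odd tables and Bob holds the even tables. In each of $T-1$ rounds, both publish a message determined by their own tables and the earlier messages. If the transcript has entropy at most $H$, then any function of it equals $a_T$ with probability at most
$$\frac1A+T\sqrt{\frac{H+T\ln A}{2A}}.$$

**Proof.** Let $\mathcal H_r$ consist of the first $r$ rounds of messages and the keys $a_0,\dots,a_r$. Each new item is a function of earlier items and of one party's tables. So the two parties' inputs stay independent given $\mathcal H_r$.

Let $\varepsilon_r$ be the expected total variation distance between the law of $a_{r+1}$ given $\mathcal H_r$ and the uniform law. Then $\varepsilon_0=0$.

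Fix $1\le r\le T-1$. Let $\mathcal G$ consist of $\mathcal H_{r-1}$ and the round-$r$ message of the owner of $\pi_{r+1}$. The rest of $\mathcal H_r$, including $a_r$, is determined by $\mathcal H_{r-1}$ and the other party's tables. Conditional independence gives two facts:

- The law of $\pi_{r+1}$ given $\mathcal H_r$ equals its law given $\mathcal G$.
- The law of $a_r$ given $\mathcal G$ equals its law given $\mathcal H_{r-1}$.

Let $\tau_{\mathcal G}(a)\in[0,1]$ be the distance from uniform of $\pi_{r+1}(a)$ given $\mathcal G$. The two facts imply
$$\varepsilon_r=\mathbb E\,\tau_{\mathcal G}(a_r)\le\varepsilon_{r-1}+\frac1A\sum_a\mathbb E\,\tau_{\mathcal G}(a).$$
Since the table entries are independent,
$$\sum_aI(\pi_{r+1}(a);\mathcal G)\le I(\pi_{r+1};\mathcal G)\le H+T\ln A.$$
Pinsker's and Jensen's inequalities now give $\varepsilon_r\le\varepsilon_{r-1}+\sqrt{(H+T\ln A)/(2A)}$. Finally, a function of $\mathcal H_{T-1}$ equals $a_T$ with probability at most $1/A+\varepsilon_{T-1}$. $\square$

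### B.5 Proof of Theorem 1.1 and Corollary 1.1

Suppose that a protocol succeeds within $T-1$ rounds. Draw the tables uniformly. By averaging, we can fix the randomness of the protocol so that it succeeds with probability at least $2/3$ over the tables.

Alice simulates the odd clients and Bob simulates the even clients. They publish all client messages, so both can also simulate the server. The transcript has entropy at most $H=2TNB$.

By (9), a successful output has $f\le7T/\bar\kappa$, whether the problem is posed on the cube or on $\mathbb R^d$. Lemma 1.2 then recovers $a_T$. However, $T\le\sqrt M$, $N\le M$, $A\ge(BM)^{10}$ and $\ln A\le\sqrt A$, so
$$T^2\,\frac{H+T\ln A}{2A}\le\frac{BM^{5/2}}A+\frac{M^{3/2}}{2\sqrt A}\le2M^{-3}.$$
Lemma 1.3 bounds the success probability by less than $1/2$, a contradiction. Hence at least $T$ rounds are needed, and (6) completes the proof of the theorem.

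For Corollary 1.1, take $N=2$ and $n=d$. The tree uses at most $d/6$ coordinates, so we may pad both supports to the same set of $d$ coordinates. Each coordinate then lies in two supports, and (9) still holds. The rest of the proof is unchanged. $\square$

For the last claim of Remark 1, replace $f_i(y)$ by $\mathbb Ef_i(y+\zeta/M)$, where $\zeta$ is standard Gaussian. This preserves both assumptions and makes the Hessian $M$-Lipschitz. It raises $f$ pointwise by an amount in $[0,1/(2M)]$. Since $T\ge2$, a $(1/\bar\kappa)$-solution of the smoothed problem still satisfies the hypothesis of Lemma 1.2.

## C Convergence Analysis

**Difficulty Analysis:** A cut can move the maximizer of the potential far away, so progress at the current point is not enough. We show that each cut lowers $V_i$ relative to its whole tangent plane. The exponents in $\Phi$ sum to $1-\delta$, and the spare weight $\delta$ turns this into a decrease of the maximum.

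Throughout this appendix $G=1$.

### C.1 Cuts and Depth

**Lemma 2.1 [Valid Cuts].**

(a) An answer satisfying (3) can be obtained with messages of $O(n\log(n/\xi))$ bits.

(b) If $Q(\hat z)\le0$, one of the cuts (4) has nonpositive slack at $\hat z$.

(c) When the loop ends, the output is an $\epsilon$-solution.

(d) While the loop continues, some $z^\circ\in\mathcal Z$ satisfies $z_i^\circ+(\xi/15)\mathcal K^0\subset\mathcal K_i$ for all $i$.

**Proof.** (a) Round $\hat y$ inside the cube to $\ell_\infty$ accuracy $\xi/8$. At that point, the client rounds its value to accuracy $\xi/8$ and a subgradient to $\ell_1$ accuracy $\xi/8$. Let $s$ be the rounded subgradient, and let $\phi$ be the rounded value plus $\xi/4$. Then $f_i(\hat y)\le\phi$. The errors in the subgradient inequality add up to at most $3\xi/4$.

(b) The two slacks are $\hat t-\phi+\xi$ and $\phi+\hat r-\langle\hat w,\hat y\rangle$. Their sum is $Q(\hat z)$.

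(c) The cuts remove no graph point $(y,f_i(y))$. They also remove no tangent affine function of $f_i$ at a point of the cube, and such a function has $\|w\|_1\le1$ and $|r|\le2$. Hence $\bar f_i\ge f_i$, and the minimum of $\sum_it_i$ over consistent points is at most $f^*$. By the product structure of $\mathcal K_i$ and the minimax theorem,
$$\epsilon\ge\max_{z\text{ consistent}}\Delta(z)\ge\min_x\sum_i\bar f_i(x_{S_i})-f^*.$$

(d) Let every block of $z^c$ equal $(0,2,0,2)$. Since $|f_i|\le1$, no cut removes a point of $z_i^c+\frac16\mathcal K^0$. Also $z^c$ is consistent and $\Delta(z^c)=-4N$.

Take a consistent $z$ with $\Delta(z)>\epsilon$. Put $\rho=\epsilon/(10N)$ and $z^\circ=(1-\rho)z+\rho z^c$. Concavity gives $\Delta(z^\circ)\ge\epsilon-5N\rho=\epsilon/2$. The inclusion follows from convexity, since $\rho/6=\xi/15$. $\square$

**Lemma 2.2 [Depth Function].** We omit the client index.

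(a) $V$ is concave, upper semicontinuous, at most $1$, and zero on the boundary of $\mathcal K$. If $z+\rho\mathcal K^0\subset\mathcal K$ with $0<\rho\le1$, then $V(z)\ge\rho$.

(b) At an interior point $z$, there is a unique optimal $\ell$ with $\ell(z)=1$. The function $V$ is differentiable at $z$, with tangent plane $V(z)\ell$. The body $\Psi(\mathcal K)$ is convex and has centroid $0$.

(c) Suppose a cut (4) has nonpositive slack at a point of $\Psi^{-1}(E)$. Then on the new body,
$$V^{\rm new}\le\Big(1-\frac1{4(m+1)}\Big)V(z)\,\ell.$$

**Proof.** (a) $V$ is an infimum of affine functions, and the choice $\ell=1$ gives $V\le1$. At a boundary point, take a nonzero affine $p\ge0$ on $\mathcal K$ that vanishes there. Then $J(1+kp)\to0$ as $k\to\infty$. For the last claim, the symmetry of $\mathcal K^0$ and Jensen's inequality give $J(\ell)\ge\rho^m\ell(z)^{-(m+1)}$.

(b) Write $\ell(z')=1+\langle a,z'-z\rangle$. The admissible vectors $a$ form a bounded open convex set. On this set $J$ is smooth, with positive definite Hessian.

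Moreover, $J$ tends to infinity at the boundary of this set. This follows from Fatou's lemma, because $\int_{\mathcal K}\|z'-z_0\|^{-(m+1)}dz'=\infty$ for every $z_0\in\mathcal K$. So the minimizer exists and is unique. By the implicit function theorem it is smooth in $z$. Thus $V$ is differentiable, and its affine majorant $V(z)\ell$ is its tangent plane.

The projective map $\Psi$ preserves convexity and has Jacobian determinant $\ell^{-(m+1)}$. The condition $\nabla_aJ=0$ reads
$$0=\int_{\mathcal K}(z'-z)\,\ell(z')^{-(m+2)}dz'=\int_{\Psi(\mathcal K)}u\,du.$$

(c) The inverse map is given by
$$z'=z+\frac u{1-\langle a,u\rangle},\qquad \ell(z')=\frac1{1-\langle a,u\rangle}. \tag{11}$$
So the slack of the cut, divided by $\ell$, is affine in $u$. It is nonpositive at a point of $E$. It is positive somewhere, because the cut preserves $z^c+\frac16\mathcal K^0$.

By (F2), the cut removes at least a quarter of the volume of $\Psi(\mathcal K)$. That is, $J^{\rm new}(\ell)\le\frac34J(\ell)$. Now use $(3/4)^{1/(m+1)}\le1-1/(4(m+1))$. $\square$

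### C.2 Decrease of the Potential

Put $\sigma=10(m+1)$.

**Lemma 2.3 [Resolved Clients].** If $z_i$ is interior and client $i$ is not unresolved, then $Q(z_i)>0$ and
$$h_i(z_i)\le\sqrt\xi+\sigma\sqrt{Q(z_i)}.$$

**Proof.** By (11), $\tilde Q(u)=Q(z')/\ell_i(z')^2$ is a polynomial of degree at most two in $u=\Psi_i(z')$. It is positive on $E_i$, and $\tilde Q(0)=Q(z_i)$. For $u\in E_i$, Lagrange interpolation gives
$$\tilde Q(\sigma u)=\frac{\sigma(\sigma+1)}2\tilde Q(u)+\frac{\sigma(\sigma-1)}2\tilde Q(-u)-(\sigma^2-1)\tilde Q(0)\ge-\sigma^2Q(z_i).$$
By (F1), $\Psi_i(\mathcal K_i)\subset\sigma E_i$. Hence the affine function $\sigma\sqrt{Q(z_i)}\,\ell_i$ dominates $\sqrt{Q^-}$ on $\mathcal K_i$. Evaluate it at $z_i$. $\square$

**Lemma 2.4 [Maximizer].** In any round, let $z$ maximize $\Phi$ on $\mathcal Z$. Write $F_i=h_i(z_i)^{1-2\delta}V_i(z_i)^\delta$ and $\Phi^*=\sum_iF_i$. Then every $z_i$ is interior, and
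$$\sum_iF_i\Big[(1-2\delta)\frac{h_i(z_i')}{h_i(z_i)}+\delta\,\ell_i(z_i')\Big]\le(1-\delta)\Phi^*\qquad\text{for all }z'\in\mathcal Z. \tag{12}$$
Moreover, $h_i(z_i)/6\le F_i\le2h_i(z_i)$ and $N\sqrt\xi/6\le\Phi^*\le4N$.

**Proof.** Since $Q\ge-7$ on $\mathcal K^0$, we have $\sqrt\xi\le h_i\le4$. Thus $\Phi\le4N$. The maximum exists by upper semicontinuity.

Move from $z$ toward the point $z^\circ$ of Lemma 2.1(d) by a small fraction $\alpha$. By concavity of $h_i$ and $V_i$, every term of $\Phi$ keeps at least $1-\alpha$ of its value. A term with $z_i$ on the boundary would rise from $0$ to at least $\sqrt\xi\,(\alpha\xi/15)^\delta$. For small $\alpha$ this would increase $\Phi$. So all $z_i$ are interior.

Now move from $z$ toward any $z'\in\mathcal Z$. Bound $h_i$ below by its chord, and expand $V_i$ using Lemma 2.2(b). The first-order change must be nonpositive, which is (12).

Apply (12) at $z^\circ$, and use $\ell_i(z_i^\circ)\ge V_i(z_i^\circ)/V_i(z_i)\ge\xi/(15V_i(z_i))$. Since $F_i\ge\sqrt\xi\,V_i(z_i)^\delta$, we obtain
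$$V_i(z_i)^{1-\delta}\ge\delta\cdot\sqrt\xi\cdot\frac{\xi}{60N}\ge\Lambda^{-3}.$$
Hence $V_i(z_i)\ge\Lambda^{-4}$, and so $1/e\le V_i(z_i)^\delta\le1$. Also $1/2\le h_i^{-2\delta}\le2$. The remaining bounds follow. $\square$

### C.3 Proof of Theorem 2.1

Fix a round and abbreviate $H_i=h_i(z_i)$. Let $U$ be the set of unresolved clients, let $I\subset U$ be the selected clients, and put $H=\sum_{i\in I}H_i$.

*The selected clients carry enough weight.* By (5) and $Q^-\le h_i^2$,
$$N\xi+\sum_{i\notin U}Q(z_i)\le\sum_{i\in U}Q^-(z_i)\le\sum_{i\in U}H_i^2.$$
In particular, $U$ is not empty. Combining this with Lemma 2.3 gives
$$\sum_{i=1}^NH_i^2\le\sum_{i\in U}H_i^2+2N\xi+2\sigma^2\sum_{i\notin U}Q(z_i)\le3\sigma^2\sum_{i\in U}H_i^2.$$
Every $i\in U\setminus I$ has $H_i\le H/P$. So $\sum_{i\in U}H_i^2\le H^2(1+N/P^2)$. By the Cauchy–Schwarz inequality and Lemma 2.4,
$$\Phi^*\le2\sum_iH_i\le4\sigma\big(\sqrt N+N/P\big)H. \tag{13}$$

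*The maximum decreases.* Suppose the loop continues for another round. Cuts can only shrink $\mathcal Z$ and decrease $h_i$ and $V_i$. Put $\theta_i=1-1/(4(m+1))$ for $i\in I$, and $\theta_i=1$ otherwise. By Lemmas 2.1(b) and 2.2,
$$V_i^{\rm new}\le\theta_iV_i(z_i)\,\ell_i.$$
For any $z'$ in the new set $\mathcal Z$, the weighted arithmetic–geometric mean inequality and (12) give
$$\begin{aligned}\Phi^{\rm new}(z')&\le\sum_iF_i\Big(\frac{h_i(z_i')}{H_i}\Big)^{1-2\delta}\ell_i(z_i')^\delta\,\theta_i^\delta\\ &\le\sum_iF_i\Big[(1-2\delta)\frac{h_i(z_i')}{H_i}+\delta\,\ell_i(z_i')+\delta\,\theta_i\Big]\\ &\le\Phi^*-\frac{\delta}{4(m+1)}\sum_{i\in I}F_i.\end{aligned}$$
Since $\sum_{i\in I}F_i\ge H/6$, inequality (13) shows that the maximum shrinks at least by the factor
$$1-\frac{\delta}{960\,(m+1)^2(\sqrt N+N/P)}.$$

By Lemma 2.4, the maximum stays in an interval whose endpoints have ratio $24/\sqrt\xi\le\Lambda$. The number of rounds is therefore at most
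$$1+3840\,(m+1)^2\big(\sqrt N+N/P\big)\ln^2\Lambda.$$
Lemma 2.1 gives the accuracy and the message size. $\square$

## D Optimality Analysis

**Proof of Theorem 3.1(a).** The lower bound is Theorem 1.1. The two upper bounds are classical, and we only explain how they fit Definition 3.1.

First, the function $\sum_if_i(y_i)$ is $1$-smooth and $(1/\kappa)$-strongly convex in $(y_1,\dots,y_N)$. The server can project onto the public convex set $\{(x_{S_i})_i:x\in[-1,1]^d\}$. The accelerated projected gradient method therefore takes $O(\sqrt\kappa\log M)$ rounds. For $\kappa\le M$, inverse-polynomial accuracy in the answers suffices (Devolder, Glineur, and Nesterov 2013).

Second, rescale to $G=1$. The truncated epigraph $\{(y,t):y\in[-1,1]^n,\ f_i(y)\le t\le3\}$ has a self-concordant barrier with parameter $n+1$ (Nesterov and Nemirovskii 1994; Lee and Yue 2021). The sum of these barriers has parameter $\nu=N(n+1)$. Its domain in the variables $(x,t_1,\dots,t_N)$ contains the open unit ball about $(0,2,\dots,2)$ and has diameter $O(\sqrt\nu)$.

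Two-phase short-step path following (Nesterov 2004, Section 4.2) minimizes $\sum_it_i$ to the required accuracy in $R=O(\sqrt M\log M)$ Newton steps. Each step takes one round, in which the clients send the gradients and Hessians of their barriers.

Each step has local norm at most $1/2$, so it at most halves the distance to the boundary. All these derivatives, and the inverse of the total Hessian, therefore have norm $2^{O(R)}$. Thus $O(R)$ bits per entry keep the error of each step below any prescribed constant in the local norm, which the short-step analysis tolerates. For large $M$, each message has fewer than $M^3$ bits.

Taking the better of the two methods proves part (a). $\square$

**Proof of Theorem 3.1(b).** The upper bound is Theorem 2.1. Theorem 1.1 with $\kappa=M$ gives the lower bound $N^{1/2-o(1)}$.

For the other term, take disjoint supports and $f_i(y)=\frac12\|y-\varsigma_ie_1\|^2$, where $e_1$ is the first coordinate vector and the $\varsigma_i$ are independent random signs. An $\epsilon$-solution with $\epsilon<1/2$ reveals every sign. In fewer than $N/P$ rounds, some client is never contacted, so the success probability is at most $1/2$. The larger of the two lower bounds is at least half of their sum. $\square$
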